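\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\bar\gamma}

\title{Sharp Oscillation Conditions for Gradient Algorithms\\ with Sample-Dependent Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We determine how much a stepsize may oscillate when it depends on the samples that it multiplies. The setting is almost sure convergence of stochastic gradient descent, heavy ball and Nesterov's method for nonconvex $C^{1+\alpha}$ costs. If the stepsize $\gamma_t$ sees the current sample and at most doubles in one iteration, it suffices that $\sqrt{\gamma_t}$ have finite quadratic variation. No function of smaller order can replace the square. If the stepsize also sees future samples, even bounded variation is insufficient. We prove convergence when its increases are summable against a weight, and a regular weight works exactly when it dominates both $\log t$ and the size of the noise. As an application, the norm version of Adam with monotone learning rates $\rho_t$ and averaging factors $\beta'_t$ converges on all finite-variance problems if and only if $\sum\rho_t(1-\beta'_t)<\infty$.

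\section{Introduction}
Stochastic gradient methods minimize a cost $f(\x)=\E[h(\x,Z)]$ over $\R^d$ by moving against a noisy gradient $\g_t$ with a stepsize $\gamma_t$. Their classical theory rests on one identity: given the past, the mean of $\gamma_t\g_t$ is $\gamma_t\nabla f(\x_t)$. This holds when $\gamma_t$ is \emph{predictable}, that is, fixed before the sample is drawn. For such stepsizes, Wang and Tang \cite{WT} proved almost sure convergence of \emph{Stochastic Gradient Descent} (SGD), \emph{Stochastic Heavy Ball} (SHB) and \emph{Stochastic Nesterov's Accelerated Gradient} (SNAG). They allow a nonconvex, noncoercive $f$ with $\alpha$-H\"older gradient, and require
\begin{equation}\label{RM}
\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^{1+\alpha}<\infty .
\end{equation}

Many stepsizes in use are not predictable. Adam \cite{KB} computes $\gamma_t$ from $\g_t$ itself; we call such a stepsize \emph{causal}. A schedule that is tuned by replaying a fixed stream of data depends on later samples as well; we call it \emph{anticipating}. In both cases the mean update can point uphill. Wang and Tang observe that causal stepsizes call for a further hypothesis, such as a limit on their oscillation, and leave this open. We find that limit for both kinds of dependence.

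\begin{itemize}
\item For causal stepsizes satisfying \eqref{RM} and $\gamma_t\le2\gamma_{t-1}$, convergence holds if
\begin{equation}\label{QV}
\sum_t\big(\sqrt{\gamma_t}-\sqrt{\gamma_{t-1}}\big)^2<\infty .
\end{equation}
Nothing is assumed about the cost or the oracle beyond the hypotheses of \cite{WT}, whose almost sure theorems are special cases of our Theorem~\ref{T1}. The quadratic order in \eqref{QV} is optimal.

\item For anticipating stepsizes, \eqref{QV} is insufficient even with bounded noise. For H\"older continuous oracles we prove convergence under
\begin{equation}\label{VW}
\sum_t w_t\,(\gamma_t-\gamma_{t-1})_+<\infty
\end{equation}
with a suitable weight $w_t$ (Theorem~\ref{T2}). For additive i.i.d.\ noise $\xi_t$ with any given finite-variance law, we characterize the weights that work (Theorem~\ref{T3}). The criterion is $\|\xi_t\|=O(w_t)$ for causal stepsizes. For anticipating stepsizes and weights of regular growth, it is $\|\xi_t\|+\log t=O(w_t)$. The smallest admissible orders include the following.
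\begin{center}
\begin{tabular}{l|cccc}
noise & bounded & Gaussian & exponential & tail $\exp(-u^{1/k})$, $k>1$\\ \hline
causal & $1$ & $\sqrt{\log t}$ & $\log t$ & $(\log t)^k$\\
anticipating & $\log t$ & $\log t$ & $\log t$ & $(\log t)^k$
\end{tabular}
\end{center}

\item We put the current gradient back into the version of Adam studied in \cite{WT}, and obtain a necessary and sufficient condition on its parameters (Theorem~\ref{T4}). Gradients need not be bounded.
\end{itemize}

Section 2 reviews earlier work. Section 3 proves the two convergence theorems. Section 4 shows that their conditions are optimal and treats Adam. Section 5 discusses what remains open.

\section{Related Works}
Bertsekas and Tsitsiklis \cite{BT} proved almost sure convergence of nonconvex SGD by a supermartingale argument followed by a study of upcrossings. Wang and Tang \cite{WT} carried this over to the unified momentum method of Yan et al.\ \cite{Yan}, and Li and Orabona \cite{LO} treated a delayed, hence predictable, AdaGrad stepsize. More recently, Qiu, Ma and Milzarek \cite{QMM} analyzed momentum methods over time windows, and Jin et al.\ \cite{Jin} obtained sharp summability conditions under local moment bounds. These last two works concern deterministic schedules.

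Reddi, Kale and Kumar \cite{RKK} showed that Adam can fail because its effective stepsize increases. The work closest to ours is that of Chen et al.\ \cite{Chen}. For bounded stochastic gradients and Lipschitz $\nabla f$, they bound an expected sum of squared gradients in terms of the total variation of the effective stepsize. Condition \eqref{QV} is weaker than bounded variation, and we obtain convergence of the whole sequence of gradients under finite variance. Comparing a stepsize with a predictable surrogate, as we do in Theorem~\ref{T1}, is an idea used for AdaGrad by Ward, Wu and Bottou \cite{WWB}.

For coordinate-wise Adam with $\beta'_t\to1$, Zou et al.\ \cite{Zou} bound the gradient at a randomly chosen iterate. Almost sure convergence is proved by Barakat and Bianchi \cite{BB} when $1-\beta'_t$ is proportional to the learning rate, and by Jin, Li, Yu and Wang \cite{JLYW} for schedules with $1-\beta_t'=O(1/t)$. These are sufficient conditions. Theorem~\ref{T4} concerns the simpler norm version, for which it gives the exact boundary.

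For anticipating stepsizes the iterates are not adapted, and the weighted noise is not a martingale. Conditions on a single noise path go back to Kushner and Clark \cite{KC}, and their necessity is studied in \cite{WCK}. They involve the noise along the actual run, which is the quantity we need to control. Our proof combines time windows and a merit function as in \cite{QMM} with three probabilistic ideas: the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}, the truncation of Fuk and Nagaev \cite{FN}, and path counting as for greedy lattice animals \cite{CGGK}. The lower bound $\log t$ comes from the long runs of Erd\H{o}s and R\'enyi \cite{ER}.

\section{Momentum Methods with Sample-Dependent Stepsizes}
\subsection{Notations and Setup}
The norm $\|\cdot\|$ is Euclidean, $u_+=\max(u,0)$, and $C,c$ denote positive constants that may change from line to line. The oracle $\g(\x,\xi)$ is measurable, and $\g_t=\g(\x_t,\xi_t)$. Given $\beta\in[0,1)$, $s\ge0$ and $\x_0=\y_0^s$, the \emph{Stochastic Unified Momentum} (SUM) method \cite{Yan,WT} is
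\begin{equation}\label{SUM}
\y^s_{t+1}=\x_t-s\gamma_t\g_t,\qquad
\x_{t+1}=\x_t-\gamma_t\g_t+\beta(\y^s_{t+1}-\y^s_t).
\end{equation}
The choices $\beta=0$, $s=0$ and $s=1$ give SGD, SHB and SNAG, respectively. We say that a run \emph{converges} if $f(\x_t)$ has a finite limit and $\nabla f(\x_t)\to0$.

\medskip
\textbf{(A.1)} $f$ is differentiable and $f_*=\inf f>-\infty$. We write $F=1+f-f_*$.

\textbf{(A.2)} For some $\alpha\in(0,1]$ and $A>0$, $\|\nabla f(\x)-\nabla f(\y)\|\le A\|\x-\y\|^\alpha$ for all $\x,\y$.

\textbf{(A.3)} The $\xi_t$ are independent, and for all $t$ and $\x$,
\[
\E\,\g(\x,\xi_t)=\nabla f(\x),\qquad \E\|\g(\x,\xi_t)\|^2\le\sigma^2F(\x).
\]

This growth condition is of the type used in \cite{KR}. By Lemma~\ref{L1} below, it follows from the variance bound in \cite{WT}. For anticipating stepsizes only, we add the following.

\medskip
\textbf{(A.4)} The $\xi_t$ are identically distributed, and there is a measurable $H$ such that for all $\x,\y,\xi$,
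\[
\|\g(\x,\xi)\|\le H(\xi)\sqrt{F(\x)},\qquad \|\g(\x,\xi)-\g(\y,\xi)\|\le H(\xi)\|\x-\y\|^\alpha .
\]

For example, suppose $f$ is a finite average of functions that each satisfy (A.1) and (A.2). Lemma~\ref{L1}, applied to each of them, shows that uniform sampling satisfies (A.3) and (A.4) with constant $H$.

Let $(\F_t)$ be a filtration such that $\xi_t$ is $\F_{t+1}$-measurable and independent of $\F_t$. A process $(\gamma_t)$ is \emph{predictable} if $\gamma_t$ is $\F_t$-measurable, and \emph{causal} if $\gamma_t$ is $\F_{t+1}$-measurable. An \emph{anticipating} stepsize is an arbitrary random sequence. A \emph{weight} is a deterministic nondecreasing sequence $w_t\ge1$.

\subsection{Causal Stepsizes}
\begin{theorem}\label{T1}
Assume (A.1)--(A.3). Let $\gamma_t\ge0$ be causal and let $\bg_t\ge0$ be predictable. Almost surely on the event
\begin{equation}\label{event}
\sum_t\bg_t^{1+\alpha}<\infty,\qquad
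\sum_t\big(\sqrt{\gamma_t}-\sqrt{\bg_t}\big)^2<\infty,\qquad
\sum_t(\gamma_t-2\bg_t)_+\frac{\|\g_t\|}{\sqrt{F(\x_t)}}<\infty,
\end{equation}
the following hold:
\begin{enumerate}[(i)]
\item $f(\x_t)$ has a finite limit and $\sum_t\bg_t\|\nabla f(\x_t)\|^2<\infty$;
\item if also $\sum_t\bg_t=\infty$, then $\nabla f(\x_t)\to0$.
\end{enumerate}
\end{theorem}

For predictable stepsizes, $\bg_t=\gamma_t$ recovers \cite{WT}. The choice $\bg_t=\gamma_{t-1}$ gives a condition on oscillation. We prepare two deterministic lemmas, which will also serve in the next subsection.

Following \cite{Yan,WT}, put $\p_t=\frac{\beta}{1-\beta}(\x_t-\y_t^s)$ and $\z_t=\x_t+\p_t$. Then $\p_0=0$, and substitution in \eqref{SUM} gives
\begin{equation}\label{rec}
\z_{t+1}=\z_t-\frac{\gamma_t\g_t}{1-\beta},\qquad
\p_{t+1}=\beta\p_t+\frac{\beta((1-\beta)s-1)}{1-\beta}\,\gamma_t\g_t .
\end{equation}

\begin{lemma}\label{L1}
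Assume (A.1) and (A.2), and let $V_t=F(\z_t)+\|\p_t\|^{1+\alpha}\ge1$. Then $\|\nabla f\|^2\le CF$, $F(\x_t)\le CV_t$, and
\begin{equation}\label{one}
V_{t+1}\le V_t-\frac{\gamma_t}{1-\beta}\langle\nabla f(\x_t),\g_t\rangle+C\|\gamma_t\g_t\|^{1+\alpha},
\end{equation}
where $C$ depends only on $A,\alpha,\beta,s$.
\end{lemma}
\begin{proof}
By (A.2),
\[
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle+A\|\y-\x\|^{1+\alpha}.
\]
Minimizing the right side over $\y$ gives $\|\nabla f\|^{(1+\alpha)/\alpha}\le CF$. The first claim follows because $F\ge1$. The second follows from the display at $(\z_t,\x_t)$ and Young's inequality. The display and (A.2) also give
\[
f(\z_{t+1})-f(\z_t)\le-\frac{\gamma_t}{1-\beta}\langle\nabla f(\x_t),\g_t\rangle+C\|\p_t\|^\alpha\|\gamma_t\g_t\|+C\|\gamma_t\g_t\|^{1+\alpha}.
\]
The middle term is at most $(1-\beta)\|\p_t\|^{1+\alpha}+C\|\gamma_t\g_t\|^{1+\alpha}$. By convexity, $\|\p_{t+1}\|^{1+\alpha}\le\beta\|\p_t\|^{1+\alpha}+C\|\gamma_t\g_t\|^{1+\alpha}$. Adding these bounds proves \eqref{one}.
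\end{proof}

The next lemma is a form of the upcrossing argument of \cite{BT}.

\begin{lemma}\label{L2}
Assume (A.2). Let $a_t\ge0$ satisfy $\sum a_t=\infty$ and $\sum a_t\|\nabla f(\x_t)\|^2<\infty$. Suppose that $\|\x_m-\x_n\|\le C\sum_{n\le t<m}a_t+o(1)$ as $n\to\infty$, uniformly in $m>n$. Then $\nabla f(\x_t)\to0$.
\end{lemma}
\begin{proof}
Fix $\eps>0$. Let $m\ge n$ be the first index with $\|\nabla f(\x_m)\|<\eps$, which exists since $\sum a_t=\infty$. Then $\sum_{n\le t<m}a_t\le\eps^{-2}\sum_{t\ge n}a_t\|\nabla f(\x_t)\|^2\to0$. Hence $\|\x_m-\x_n\|\to0$, and $\limsup\|\nabla f(\x_n)\|\le\eps$ by (A.2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Both $\x_t$ and $V_t$ are $\F_t$-measurable. Put $\bu_t=\nabla f(\x_t)/\sqrt{V_t}$ and $\y_t=\g_t/\sqrt{V_t}$. By (A.3) and Lemma~\ref{L1}, there is a constant $B$ with
\[
\E[\y_t|\F_t]=\bu_t,\qquad \E[\|\y_t\|^2|\F_t]\le B^2,\qquad\|\bu_t\|\le B .
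\]
Dividing \eqref{one} by $V_t\ge1$ and using $\log u\le u-1$, we get
\begin{equation}\label{log}
\log V_{t+1}\le\log V_t-\frac{\gamma_t}{1-\beta}\langle\bu_t,\y_t\rangle+C\|\gamma_t\y_t\|^{1+\alpha}.
\end{equation}

Write $\gamma_t=\bg_t+b_t+c_t$ with $c_t=(\gamma_t-2\bg_t)_+$, and let $d_t=|\sqrt{\gamma_t}-\sqrt{\bg_t}|$. Then $|b_t|\le\min(\bg_t,3\sqrt{\bg_t}\,d_t)$. With $D_t=\|\bu_t\|\|\y_t\|$, Young's inequality yields
\[
|b_t|D_t\le Q_t+\tfrac92B^2d_t^2,\qquad\text{where}\quad Q_t=\bg_t\min\Big(D_t,\frac{D_t^2}{2B^2}\Big).
\]
The quadratic entry of the minimum gives $\E[Q_t|\F_t]\le\frac12\bg_t\|\bu_t\|^2$. The linear entry gives $\E[Q_t^2|\F_t]\le B^4\bg_t^2$. Let $M_t$ be $Q_t-\bg_t\langle\bu_t,\y_t\rangle$ minus its conditional mean. Then $\E[M_t^2|\F_t]\le4B^4\bg_t^2$, and
\begin{equation}\label{drift}
-\gamma_t\langle\bu_t,\y_t\rangle\le-\tfrac12\bg_t\|\bu_t\|^2+M_t+\tfrac92B^2d_t^2+Bc_t\|\y_t\| .
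\end{equation}

Almost surely on $\{\sum\bg_t^{1+\alpha}<\infty\}$, the three series
\begin{equation}\label{three}
\sum_tM_t,\qquad\sum_t\bg_t\big(\|\y_t\|-\E[\|\y_t\|\,|\F_t]\big),\qquad\sum_t\|\bg_t\y_t\|^{1+\alpha}
\end{equation}
converge. To see this, multiply the $t$-th terms by the predictable indicator of $\{\sum_{i\le t}\bg_i^{1+\alpha}\le N\}$. The first two series become $L^2$-bounded martingales and the third has finite mean. Then let $N\to\infty$.

On the event \eqref{event} we also have $\sum d_t^2<\infty$ and $\sum c_t\|\y_t\|<\infty$, and therefore $\sum\|\gamma_t\y_t\|^{1+\alpha}<\infty$. So \eqref{log} and \eqref{drift} give
\[
\log V_{t+1}\le\log V_t-\tfrac12\bg_t\|\bu_t\|^2+r_t
\]
with a convergent series $\sum r_t$. The sequence $\log V_t-\sum_{i<t}r_i$ is nonincreasing and bounded below. Hence $V_t$ has a finite limit and $\sum\bg_t\|\nabla f(\x_t)\|^2<\infty$. It follows that $\gamma_t\g_t\to0$, that $\p_t\to0$, and that $\nabla f(\x_t)$ is bounded. Thus $f(\z_t)$ and $f(\x_t)$ have the same finite limit, which proves (i).

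Finally, \eqref{rec} and the second series in \eqref{three} give
\[
\|\x_m-\x_n\|\le\|\p_m\|+\|\p_n\|+C\sum_{n\le t<m}(2\bg_t+c_t)\|\y_t\|\le C\sum_{n\le t<m}\bg_t+o(1),
\]
with $C$ depending on the sample path. Lemma~\ref{L2} proves (ii).
\end{proof}

\begin{corollary}\label{C1}
Assume (A.1)--(A.3). Let $\gamma_t\ge0$ be causal and satisfy \eqref{RM} almost surely. The run converges almost surely if either of the following holds almost surely:
\begin{enumerate}[(a)]
\item $\gamma_t\le2\gamma_{t-1}$ for large $t$, and \eqref{QV};
\item \eqref{VW} for a weight with $\|\g_t\|/\sqrt{F(\x_t)}=O(w_t)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\bg_0=0$ and $\bg_t=\gamma_{t-1}$. In case (b), the nonnegative sequence $(\gamma_t)$ has summable increases, hence bounded variation. Moreover $(\sqrt{\gamma_t}-\sqrt{\gamma_{t-1}})^2\le|\gamma_t-\gamma_{t-1}|$.
\end{proof}

\subsection{Anticipating Stepsizes}
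Call a weight \emph{regular} if, for some $\mu<\frac12$ and from some index $t_*\ge2$ on, $w_t/\log t$ is nondecreasing and $w_t/t^\mu$ is nonincreasing. Write $H_t=H(\xi_t)$.

\begin{theorem}\label{T2}
Assume (A.1)--(A.4), and let $w$ be a regular weight with $H_t=O(w_t)$ almost surely. Then there is an event of probability one on which the following holds. For all $\x_0$, $\beta$, $s$ and every positive sequence $(\gamma_t)$ satisfying \eqref{RM} and \eqref{VW}, the run converges and $\sum_t\gamma_t\|\nabla f(\x_t)\|^2<\infty$.
\end{theorem}

Since the event does not depend on the sequence, $\gamma_t$ may be any function of all the samples. By the Borel--Cantelli lemmas, $H_t=O(w_t)$ almost surely if and only if $\sum_t\PP(H>Cw_t)<\infty$ for some $C$. So one can take $w_t$ of order $\log t$ if $H$ has an exponential moment, and of order $t^{1/p}$ if $\E H^p<\infty$ with $p>2$.

We first bound the noise along all possible trajectories at once. Let
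\[
\bN_t(\x)=\frac{\g(\x,\xi_t)-\nabla f(\x)}{\sqrt{F(\x)}} .
\]
By Lemma~\ref{L1}, $\sqrt F$ is Lipschitz. After replacing $H$ by $C(1+H)$, we may therefore assume that $H>1$, that $\|\bN_t\|\le H_t$, and that $\bN_t$ is $\alpha$-H\"older with constant $H_t$ on each unit cube. After multiplying $w$ by a constant, we may assume $\sum_t\PP(H>w_t)<\infty$.

The next lemma splits the size of the noise into two parts. The part $\nu$ depends on the location, but has exponential tails whatever the law of $H$. The part $Y$ carries the large samples, but does not depend on the location.

\begin{lemma}\label{L3}
There are nonnegative random variables $Y(I)$ and $\nu(I,\x)$, indexed by finite intervals $I$ of nonnegative integers and by $\x\in\R^d$, with the following properties.
\begin{enumerate}[(i)]
\item If $|I|=n$ and $Z=1+Y(I)+\nu(I,\x)$, then
\[
\sum_{t\in I}H_t\le Cn+Y(I),\qquad
\max_{t\in I}H_t+\max_{k\in I}\Big\|\sum_{t\in I,\,t\le k}\bN_t(\x)\Big\|\le C(\sqrt{nZ}+Z).
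\]
\item There is an almost surely finite $\Lambda$ with the following property. For all consecutive intervals $I_1,\dots,I_K$ of equal length with union $[a,b)$, and all points $\y_1,\dots,\y_K$, with $\y_0=0$,
\[
\sum_{k=1}^KY(I_k)\le K+\Lambda w_b,\qquad
\sum_{k=1}^K\nu(I_k,\y_k)\le\Lambda w_b+C\sum_{k=1}^K\log(2+\|\y_k-\y_{k-1}\|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: moments of $H$.} Let $J=\min\{t\ge t_*:w_t\ge H\}$. Then $\E J<\infty$ and $H\le w_J\le CJ^\mu$, so $\E H^2<\infty$. For $T\ge t_*$ put $\vartheta=c_1\log T/w_T$, where $c_1\in(0,1-2\mu)$ is small enough that $\vartheta\le1$ for all $T$. If $H\le w_T$, then $J\le T$, and regularity gives $\vartheta H\le c_1\log J$. Therefore
\begin{equation}\label{mom}
\E\big[H^2(1+\log_2H)e^{\vartheta H};\,H\le w_T\big]\le A_0,
\end{equation}
with $A_0$ independent of $T$.

\emph{Step 2: one interval and one cube.} Fix $j\in\mathbb Z^d$ and regard $\bN_t$ as an element of $C(j+[0,1]^d;\R^d)$, with norm $\|\cdot\|_\infty$. We use the following consequence of \cite[Theorem 2.14.1]{VW}. Suppose a pointwise measurable class of centered functions has envelope $H$, and for every probability $Q$ and $\eps\in(0,1)$ is covered by $(C/\eps)^D$ balls of radius $\eps\|H\|_{L^2(Q)}$ in $L^2(Q)$. Then the supremum over the class of the absolute sum over $n$ i.i.d.\ samples has $L^2$ norm at most $C'\sqrt n\,\|H\|_{L^2}$, where $C'$ depends only on $C$ and $D$.

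The functions $\langle\bu,\bN_t(\x)\rangle$, with $\|\bu\|\le1$ and $\x$ in the cube, form such a class with $D=d+d/\alpha$. Together with Doob's inequality, this gives a constant $\sigma_0$, independent of $j$, with
\begin{equation}\label{emp}
\E\max_{k\le n}\Big\|\sum_{t<k}\bN_t\Big\|_\infty\le\sigma_0\sqrt n\qquad\text{for all }n.
\end{equation}

Let $|I|=n$, and let $\lambda$ range over the numbers $1,\frac12,\frac14,\dots$ with $\lambda^2n\ge1$. Add up the $\bN_t$ from the beginning of $I$, and restart from zero each time the norm of the sum exceeds $1/\lambda$. Let $\nu_\lambda$ be the number of restarts in $I$, and let $B_\lambda=\sum_{t\in I}\lambda H_t\one_{\{\lambda H_t>1\}}$. A segment completed at time $t$ has norm at most $1/\lambda+H_t$. Hence
\begin{equation}\label{seg}
\lambda\max_{k\in I}\Big\|\sum_{t\in I,\,t\le k}\bN_t\Big\|_\infty\le1+2\nu_\lambda+B_\lambda,\qquad
\lambda\max_{t\in I}H_t\le1+B_\lambda .
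\end{equation}

If the procedure is continued beyond $I$, the segment lengths are i.i.d.\ copies of a possibly infinite variable $\ell$. By \eqref{emp}, $\PP(\ell\le k)\le\sigma_0\lambda\sqrt k$. With $u=e^2\sigma_0^2$ we get
\[
\E e^{-u\lambda^2\ell}=\int_0^\infty e^{-y}\,\PP(u\lambda^2\ell\le y)\,dy\le\sigma_0/\sqrt u=e^{-1}.
\]
Markov's inequality then gives $\PP(\nu_\lambda\ge y)\le\exp(u\lambda^2n-y)$ for $y\ge0$. Put $C_1=\max(u+1,2A_0)$, and for $\x\in j+[0,1)^d$ define
\[
\nu(I,\x)=\max_\lambda(\nu_\lambda-C_1\lambda^2n)_+,\qquad Y(I)=\max_\lambda(B_\lambda-C_1\lambda^2n)_+ .
\]
The first bound in (i) is the case $\lambda=1$. By \eqref{seg}, the left side of the second is at most $C(\lambda n+Z/\lambda)$ for every $\lambda$. Choosing $\lambda$ within a factor $2$ of $\min(1,\sqrt{Z/n})$ proves (i).

\emph{Step 3: sums of $\nu$.} We have $\PP(\nu(I,\x)>y)\le e^{-y}\sum_\lambda e^{-\lambda^2n}\le Ce^{-y}$, so $\E e^{\nu(I,\x)/2}\le C$. Variables attached to disjoint intervals are independent, and at most $b^2$ families $I_1,\dots,I_K$ end at a given $b$. Hence, for small $c$ and with $j_0=0$, the sum
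\[
\Sigma=\sum_{I_1,\dots,I_K}b^{-4}\sum_{j_1,\dots,j_K\in\mathbb Z^d}\ \prod_{k=1}^K\frac{c\,e^{\nu(I_k,j_k)/2}}{(2+\|j_k-j_{k-1}\|)^{d+1}}
\]
over all families has finite mean. Every term is at most $\Sigma$. Take $j_k$ to be the integer part of $\y_k$, take logarithms, and use $\log b\le Cw_b$. This proves the second bound in (ii).

\emph{Step 4: sums of $Y$.} Fix $T\ge t_*$. Let $B'_\lambda$ and $Y'$ be defined with $H_t\one_{\{H_t\le w_T\}}$ in place of $H_t$. Put
\[
v_\lambda=\E[H^2e^{\vartheta H};\,1/\lambda<H\le w_T],\qquad S_\lambda=B_\lambda'-\E B_\lambda',\qquad D_\lambda=A_0\lambda^2n .
\]
By \eqref{mom}, $\sum_\lambda v_\lambda\le A_0$ and $\E B'_\lambda\le D_\lambda$. In particular $Y'(I)\le\max_\lambda(S_\lambda-D_\lambda)_+$.

Let $\Phi(y)=e^y-1-y\ge0$. Since $\Phi(y)\le y^2e^y$ for $y\ge0$, independence gives $\E\Phi(\vartheta S_\lambda)\le\exp(n\vartheta^2\lambda^2v_\lambda)-1$. The identity $\Phi(y+y')=\Phi(y)+\Phi(y')+(e^y-1)(e^{y'}-1)$ now yields
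\[
\E\big[e^{\vartheta(S_\lambda-D_\lambda)_+}-1\big]
\le\frac{\E\Phi(\vartheta S_\lambda)}{e^{\vartheta D_\lambda}-1}
\le\frac{e^{\vartheta D_\lambda\cdot\vartheta v_\lambda/A_0}-1}{e^{\vartheta D_\lambda}-1}
\le\frac{\vartheta v_\lambda}{A_0},
\]
where the last step uses convexity and $\vartheta v_\lambda/A_0\le1$. Summing over $\lambda$ gives $\E e^{\vartheta Y'(I)}\le1+\vartheta\le e^\vartheta$. Consequently
\[
\PP\Big(\sum_kY'(I_k)>K+4w_T/c_1\Big)\le T^{-4}.
\]
There are at most $T^3$ families with $b\le T$. So almost surely none of them violates this bound when $T$ is a large power of $2$. Also, almost surely $\max_{t<T}H_t\le w_T$ for large $T$, and then $Y'=Y$ on these families. Given a large $b$, choose such a $T$ in $[b,2b)$ and note that $w_T\le2w_b$. The finitely many remaining families are absorbed into $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix a sample path with $\Lambda<\infty$ and $H_t=O(w_t)$, and fix the run. The rest of the argument is deterministic, and constants may depend on these choices.

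\emph{Step 1: phases and windows.} Regularity gives $w_{t+1}-w_t=O(t^{\mu-1})$, which is square summable. Since $\sum\gamma_t^2<\infty$, we get $\sum\gamma_t(w_{t+1}-w_t)<\infty$. Now sum the identity
\[
w_t\gamma_t-w_{t-1}\gamma_{t-1}=w_t(\gamma_t-\gamma_{t-1})+\gamma_{t-1}(w_t-w_{t-1}).
\]
By \eqref{VW} and $w_t\gamma_t\ge0$, we find that $\sum w_t|\gamma_t-\gamma_{t-1}|<\infty$ and that $w_t\gamma_t$ is bounded. Hence $\gamma_tH_t$ is bounded.

Cut the time axis into consecutive \emph{phases} $[a',b')$. With $\eta=\gamma_{a'}$, the end $b'$ is the first index such that $\sum_{a'<t\le b'}|\gamma_t-\gamma_{t-1}|>\eta/2$. It is finite because $\gamma_t\to0$. Within the phase, $\gamma_t\in[\eta/2,3\eta/2]$ and its variation is at most $\eta/2$. Moreover,
\[
\eta w_{b'}\le2\sum_{a'<t\le b'}w_t|\gamma_t-\gamma_{t-1}|+2\sum_{a'\le t<b'}\gamma_t(w_{t+1}-w_t).
\]

Let $c_0\in(0,1]$ be a constant to be fixed in Step 2, and put $n=\lfloor c_0\eta^{-2\alpha/(1+\alpha)}\rfloor$. After discarding finitely many phases, we have $\eta\le1$ and $n\ge1$. Cut each phase into $K\ge0$ \emph{windows} of length $n$ and at most one shorter window. Since $2\alpha/(1+\alpha)\ge\alpha$, we have $\eta K\le Cc_0^{-1}\sum_{a'\le t<b'}\gamma_t^{1+\alpha}$. Therefore
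\begin{equation}\label{phase}
\sum_{\text{phases}}\eta\,(K+w_{b'})<\infty .
\end{equation}
By Lemma~\ref{L3}(ii), every window $I$ of the phase has $Y(I)\le1+\Lambda w_{b'}$. After discarding finitely many more phases, we have $\eta Y(I)\le1$.

\emph{Step 2: descent over a window.} In this step, constants do not depend on $c_0$. For a window $I=[a,b)$, let $Z=1+Y(I)+\nu(I,\x_a)$ and
\begin{gather*}
\tau=\eta|I|,\qquad \eps=\min(1,\eta Z),\qquad M=\sqrt{\tau\eps}+\eps,\qquad r=\eta^{1/(1+\alpha)},\\
U=\sqrt{V_a},\qquad G=\|\nabla f(\x_a)\|,\qquad P=\|\p_a\|,\\
R=\max_{a\le t\le b}\max\big(\|\x_t-\x_a\|,\|\z_t-\x_a\|\big).
\end{gather*}
Note that $\tau\le c_0r^{1-\alpha}$, $r^{1+\alpha}=\eta\le\eps$, $G\le CU$ and $P^\alpha\le U$. The first two relations imply $M^{1+\alpha}\le C\eps$.

By Lemma~\ref{L3}(i),
\[
S:=\sum_{t\in I}\gamma_tH_t\le C(\tau+\eps)\le C.
\]
Then \eqref{one} and (A.4) give $V_{t+1}\le(1+C\gamma_tH_t)V_t$ on $I$. Hence $V_t\le CV_a$ on $[a,b]$, and $\|\g_t\|\le CUH_t$ on $I$. Next,
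\[
\max_{t\in I}\gamma_tH_t+\max_{k\in I}\Big\|\sum_{t=a}^k\gamma_t\bN_t(\x_a)\Big\|\le CM .
\]
If $\eta Z\le1$, this follows from Lemma~\ref{L3}(i) and summation by parts. Otherwise $M\ge1$, and it follows from $S\le C$. By \eqref{rec},
\begin{equation}\label{pb}
\|\p_t\|\le\beta^{t-a}P+CUM\quad(a\le t\le b),\qquad R\le C(P+U).
\end{equation}

Replacing $\g(\x_i,\xi_i)$ by $\g(\x_a,\xi_i)$ in \eqref{rec} causes a total error of at most $CSR^\alpha$. By \eqref{pb}, $\eps R^\alpha\le C\eps U\le CUM$. Hence, for $a\le t\le b$,
\begin{equation}\label{freeze}
\Big\|\z_t-\z_a+\frac{1}{1-\beta}\sum_{a\le i<t}\gamma_i\nabla f(\x_a)\Big\|\le C(UM+\tau R^\alpha).
\end{equation}
It follows that $R\le C(\tau G+UM+P+\tau R^\alpha)$. Since $\tau R^\alpha\le c_0(r+R)$, for small $c_0$ we obtain $R\le C(\tau G+UM+P+r)$. Furthermore,
\[
(\tau G)^{1+\alpha}\le\sqrt{c_0}\,\eta^{\frac{1-\alpha}2}(\tau G^2)^{\frac{1+\alpha}2}\le\sqrt{c_0}\,(\eta+\tau G^2),
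\]
and so
\begin{equation}\label{R}
R^{1+\alpha}\le C\big(\sqrt{c_0}\,\tau G^2+\eps V_a+P^{1+\alpha}\big).
\end{equation}

By (A.2), \eqref{freeze} and $\sum_{t\in I}\gamma_t\ge\tau/2$,
\begin{align*}
f(\z_b)-f(\z_a)&\le-\tfrac12\tau G^2+CG(UM+\tau R^\alpha)+2AR^{1+\alpha}\\
&\le-\tfrac14\tau G^2+C(\eps V_a+R^{1+\alpha}).
\end{align*}
The second line uses Young's inequality, $G\le CU$, and
\begin{equation}\label{tR}
\tau R^{2\alpha}\le r^{1-\alpha}R^{2\alpha}\le\eta+R^{1+\alpha}.
\end{equation}
Insert \eqref{R} and fix $c_0$ small enough. For some $C_2\ge1$,
\[
f(\z_b)-f(\z_a)+\tfrac18\tau G^2+R^{1+\alpha}\le C_2(\eps V_a+P^{1+\alpha}).
\]
By \eqref{pb} and convexity, $\|\p_b\|^{1+\alpha}\le\beta P^{1+\alpha}+C\eps V_a$. Define $W_t=F(\z_t)+\frac{C_2}{1-\beta}\|\p_t\|^{1+\alpha}$, so that $V_t\le W_t\le CV_t$. We conclude that
\begin{equation}\label{W}
W_b+\tfrac18\tau G^2+R^{1+\alpha}\le(1+C\eps)W_a .
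\end{equation}

\emph{Step 3: stability.} Let $T$ be the end of a phase, and put $L_T=1+\log\max_{t\le T}V_t$. Since $\gamma_tH_t$ is bounded, \eqref{rec} gives $\|\x_t\|\le C(t+1)e^{L_T}$ for $t\le T$. By \eqref{pb}, $R\le Ce^{L_T}$ for every window before $T$.

In a phase before $T$, apply Lemma~\ref{L3}(ii) to the full windows, and once more to the shorter one. The points $\y_k$ are the iterates at the beginnings of the windows. We obtain
\begin{equation}\label{sumeps}
\sum_{I\subset[a',b')}\eps\le CL_T\,\eta\,(K+w_{b'}).
\end{equation}
Let $t_0$ be the beginning of a phase that has not been discarded. By \eqref{W}, and since $V_t\le CV_a$ within each window,
\[
L_T\le C(t_0)+CL_T\sum_{\text{phases after }t_0}\eta\,(K+w_{b'}),
\]
where the last $C$ depends on neither $t_0$ nor $T$. By \eqref{phase}, we can fix $t_0$ so that the coefficient of $L_T$ on the right is at most $\frac12$. Hence $V_t$ is bounded. Then \eqref{phase} and \eqref{sumeps} give $\sum\eps<\infty$, the sum being over all windows.

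\emph{Step 4: convergence.} By \eqref{W}, $W_a$ converges along the beginnings of the windows, and $\sum(\tau G^2+R^{1+\alpha})<\infty$. Thus $R\to0$. Since $P\le R$ and $G$ is bounded, $f(\x_t)$ has a finite limit. By \eqref{tR},
\[
\sum_{t\in I}\gamma_t\|\nabla f(\x_t)\|^2\le C(\tau G^2+\eps+R^{1+\alpha}),
\]
which is summable. Finally, $\|\z_b-\z_a\|\le CS\le C(\sum_{t\in I}\gamma_t+\eps)$ for each window. Together with $R\to0$ and $\sum\eps<\infty$, this verifies the hypothesis of Lemma~\ref{L2} with $a_t=\gamma_t$. So $\nabla f(\x_t)\to0$.
\end{proof}

\begin{remark}
In both theorems $\x_{t+1}-\x_t\to0$, so the limit set of a bounded run is connected. If the critical points of $f$ are isolated, the iterates of a bounded convergent run therefore tend to one of them.
\end{remark}

\section{Optimality and Adaptive Stepsizes}
\subsection{Optimality of the Conditions}
Fix $\alpha$, $\beta$ and $s$. In this subsection, stepsizes are positive and satisfy \eqref{RM} almost surely. We call a further condition \emph{sufficient} for a class of stepsizes and problems if the run converges almost surely whenever that condition holds almost surely.

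\begin{theorem}\label{T3}
\begin{enumerate}[(i)]
\item Let $\varphi:[0,1]\to[0,\infty)$ be nondecreasing. The condition
\[
\gamma_t\le2\gamma_{t-1}\ \text{ for all }t\ge1,\qquad\sum_t\gamma_{t-1}\,\varphi\Big(\Big|\frac{\gamma_t}{\gamma_{t-1}}-1\Big|\Big)<\infty
\]
is sufficient for causal stepsizes under (A.1)--(A.3) if and only if $\liminf_{\theta\downarrow0}\varphi(\theta)/\theta^2>0$.
\end{enumerate}
Next, fix any centered law on $\R^d$ with finite nonzero variance, and let the $\xi_t$ be i.i.d.\ with this law. Consider all $f$ satisfying (A.1) and (A.2), with the oracle $\g(\x,\xi)=\nabla f(\x)+\xi$. Let $w$ be a weight.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item Condition \eqref{VW} is sufficient for causal stepsizes if and only if $\|\xi_t\|=O(w_t)$ almost surely.
\item Suppose that, for large $t$, $w_t/\log t$ is monotone and $w_t/t^\mu$ is nonincreasing for some $\mu<\frac12$. Then \eqref{VW} is sufficient for anticipating stepsizes if and only if $\|\xi_t\|+\log t=O(w_t)$ almost surely. The necessity holds for every weight.
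\end{enumerate}
\end{theorem}

We will use the following one-dimensional costs twice. Fix a smooth nonzero $\chi:\R\to[0,1]$ supported in $(0,1)$, and set $f=0$ on $(-\infty,0]$. For $j=0,1,\dots$, extend $f$ to $[j,j+1]$ by
\[
f'(x)=\begin{cases}c_j\,\chi(x-j)&\text{if }f(j)<\int\chi\quad\text{(a \emph{ramp})},\\ -\chi(x-j)&\text{otherwise}\quad\text{(a \emph{cliff})},\end{cases}
\]
where the slopes $c_j\in(0,1]$ are at our disposal. We call $f$ a \emph{sawtooth}. Both $f$ and $f''$ are bounded and $|f'|\le1$, so (A.1) and (A.2) hold for every $\alpha$. If there are infinitely many cliffs, a run with $x_t\to\infty$ and $x_{t+1}-x_t\to0$ descends them in ever smaller steps. Then $f(x_t)$ has no limit and $\limsup|f'(x_t)|>0$.

\begin{proof}[Proof of Theorem~\ref{T3}]
\emph{Sufficiency.} In (i), the hypothesis gives $\varphi(\theta)\ge c\theta^2$ on $[0,1]$. Since $(\sqrt{\gamma_t}-\sqrt{\gamma_{t-1}})^2\le\gamma_{t-1}(\gamma_t/\gamma_{t-1}-1)^2$, Corollary~\ref{C1}(a) applies. The additive oracle satisfies (A.3), and (A.4) with $H=C+\|\xi\|$. So (ii) follows from Corollary~\ref{C1}(b). In (iii), either $w$ is regular or it is of exact order $\log t$, and Theorem~\ref{T2} applies.

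\emph{Necessity in (i).} If the limit inferior is zero, choose $\theta_k\in(0,\frac13]$ with $\sum_k\varphi(3\theta_k)/\theta_k^2<\infty$. Build a sawtooth whose $k$-th tooth consists of ramps with $c_j=\theta_k/2$ followed by one cliff. This tooth has length at most $2/\theta_k+2$. Put $\theta(x)=\theta_k$ on the $k$-th tooth and $\theta(x)=\theta_1$ for $x<0$, so that $f'\le\theta/2$.

Let $g_t=f'(x_t)+\xi_t$ with independent uniform signs $\xi_t$. Put $a_t=2^{-j}$ for $2^j\le t+1<2^{j+1}$, and
\[
\gamma_t=a_t\big(1-\theta(x_t)\xi_t\big).
\]
This stepsize is causal, satisfies \eqref{RM}, and has $\gamma_t\le2\gamma_{t-1}$. We compute
\[
-\gamma_tg_t=a_t(\theta-f')(x_t)-a_t\big(1-\theta(x_t)f'(x_t)\big)\xi_t .
\]
The last terms sum to an $L^2$-bounded martingale, and $p_t\to0$. So almost surely $x_n-D_n$ is bounded, where
\[
D_n=\frac1{1-\beta}\sum_{t<n}a_t(\theta-f')(x_t),\qquad \tfrac12a_t\theta(x_t)\le D_{t+1}-D_t\le C .
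\]
If $D_n$ were bounded, then $\theta(x_t)$ would be bounded away from zero, which contradicts $\sum a_t=\infty$. Hence $x_t\to\infty$ with vanishing increments, and the run does not converge.

It remains to check the oscillation. While $x_t$ is in the $k$-th tooth, $D_t$ lies in an interval of length $C/\theta_k$, with $C$ depending on the sample path. The sum of $a_t$ over these times is therefore at most $C/\theta_k^2$. Thus $\sum_ta_t\varphi(3\theta(x_t))<\infty$. When $a_t=a_{t-1}$, we have
\[
|\gamma_t/\gamma_{t-1}-1|\le3\max\big(\theta(x_t),\theta(x_{t-1})\big).
\]
The remaining times contribute at most $C\varphi(1)\sum_j2^{-j}$. So the condition in (i) holds.

\emph{Necessity in (ii) and (iii).} Take $f(\x)=\sqrt{1+\|\x\|^2}$. If a run converges, then $\x_t\to0$. By \eqref{SUM},
\[
\x_{t+1}-\x_t-\beta(\x_t-\x_{t-1})=-(1+\beta s)\gamma_t\g_t+\beta s\gamma_{t-1}\g_{t-1}.
\]
As $\beta s<1+\beta s$, this forces $\gamma_t\g_t\to0$, and then $\p_t\to0$ and $\z_t\to0$. By \eqref{rec}, a convergent run therefore has the following property, for any intervals $J_k$ whose left ends tend to infinity:
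\begin{equation}\label{nec}
\sup_k\sum_{t\in J_k}\gamma_t<\infty\quad\Longrightarrow\quad\sum_{t\in J_k}\gamma_t\xi_t\to0 .
\end{equation}

Suppose that $\|\xi_t\|=O(w_t)$ does not hold almost surely. By the zero-one law, $\limsup\|\xi_t\|/w_t=\infty$ almost surely. Let $t_0=0$, and let $t_k$ be the first time after $t_{k-1}$ with $\|\xi_t\|\ge2^kw_t$. Start from $\gamma_t=1/(t+1)$ and add $1/\|\xi_t\|$ at the times $t_1,t_2,\dots$. The result is causal and satisfies \eqref{RM} and \eqref{VW}. It violates \eqref{nec} with $J_k=\{t_k\}$.

Suppose next that $\liminf w_t/\log t=0$. Choose a unit vector $\mathbf e$ and $\eps>0$ such that $\pi=\PP(\langle\xi_0,\mathbf e\rangle>\eps)>0$. Choose large integers $T_k\ge2T_{k-1}$ with $w_{T_k}\le2^{-k}\log T_k$. Let $n_k=\lfloor c\log T_k\rfloor$, with $c$ so small that $\pi^{n_k}\ge T_k^{-1/2}$.

The interval $(T_k/2,T_k]$ contains at least $T_k/(3n_k)$ disjoint blocks of length $n_k$. The probability that none of them has $\langle\xi_t,\mathbf e\rangle>\eps$ throughout is at most $\exp(-\sqrt{T_k}/(3n_k))$, which is summable. So almost surely such a block exists for all large $k$; let $J_k$ be the first one. Start from $\gamma_t=1/(t+1)$ and add $1/n_k$ on each $J_k$. Then \eqref{VW} holds because $\sum w_{T_k}/n_k<\infty$. Also \eqref{RM} holds, because $\log T_k\ge2^k$ gives $\sum n_k^{-\alpha}<\infty$. But $\sum_{t\in J_k}\gamma_t\le2$ and $\langle\sum_{t\in J_k}\gamma_t\xi_t,\mathbf e\rangle\ge\eps$, which violates \eqref{nec}.
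\end{proof}

\begin{remark}
For bounded noise and $w_t=1$, the last schedule has bounded variation and satisfies \eqref{event} with $\bg_t=\gamma_{t-1}$. So causality cannot be removed from Theorem~\ref{T1}.
\end{remark}

\subsection{Adam with the Current Gradient}
Let $\kappa>0$ and $v_{-1}=0$, and write $\delta_t=1-\beta_t'$. Consider the SUM method with
\begin{equation}\label{adam}
v_t=(1-\delta_t)v_{t-1}+\delta_t\|\g_t\|^2,\qquad\gamma_t=\frac{\rho_t}{\kappa+\sqrt{v_t}} .
\end{equation}
For $s=0$ this is the generalized Adam of \cite[Section 4]{WT}, except that the averaging factor may vary and $v_t$ contains $\g_t$ rather than $\g_{t-1}$.

\begin{theorem}\label{T4}
Let $\rho_t>0$ and $\delta_t\in[0,\frac12]$ be deterministic and nonincreasing, with $\sum\rho_t=\infty$ and $\sum\rho_t^{1+\alpha}<\infty$. The method \eqref{adam} converges almost surely, from every initial point and on every problem satisfying (A.1)--(A.3), if and only if
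\[
\sum_t\rho_t\delta_t<\infty .
\]
\end{theorem}
\begin{proof}
\emph{Sufficiency.} We have $\kappa+\sqrt{v_t}\ge(1-\delta_t)(\kappa+\sqrt{v_{t-1}})$, so $(1-\delta_t)\gamma_t\le\gamma_{t-1}$. Hence $\gamma_t\le2\gamma_{t-1}$ and $\gamma_t-\gamma_{t-1}\le\rho_t\delta_t/\kappa$. The stepsize thus has bounded variation, and \eqref{event} holds with $\bg_t=\gamma_{t-1}$. By Theorem~\ref{T1}(i), $F(\x_t)$ is almost surely bounded.

It remains to show $\sum\gamma_t=\infty$. Define $\tilde v_t$ like $v_t$, with $\|\g_t\|^2/F(\x_t)$ in place of $\|\g_t\|^2$. Then $\E\tilde v_t\le\sigma^2$ and $v_t\le\tilde v_t\sup_iF(\x_i)$. By Fatou's lemma, the averages $\sum_{t<n}\rho_tv_t/\sum_{t<n}\rho_t$ are almost surely bounded along a subsequence. The function $1/(\kappa+\sqrt v)$ is convex and decreasing. By Jensen's inequality, $\sum_{t<n}\gamma_t\ge c\sum_{t<n}\rho_t$ along that subsequence, with a random $c>0$. Theorem~\ref{T1}(ii) applies.

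\emph{Necessity.} Suppose $\sum\rho_t\delta_t=\infty$. Then every $\delta_t$ is positive and $\sum\delta_t=\infty$. Let $f$ be a sawtooth, to be specified last, and let $g_t=f'(x_t)+\xi_t$ with independent
\[
\xi_t=\begin{cases}\delta_t^{-1/2}&\text{with probability }\delta_t/(1+\delta_t),\\ -\delta_t^{1/2}&\text{with probability }1/(1+\delta_t).\end{cases}
\]
These have mean $0$ and variance $1$, so (A.3) holds. All constants below are independent of the sawtooth and of $x_0$. Put $\omega_t=\rho_t\sqrt{\delta_t}$ and $X_n=\sum_{t<n}\omega_t$, so that $X_n\to\infty$.

We first show that $v_t$ is bounded for much of the time. Cut the time axis into consecutive blocks $B_j$ with $1\le\sum_{t\in B_j}\delta_t\le\frac32$. Let
\[
\Omega_j=\sum_{t\in B_j}\omega_t,\qquad N_j=\sum_{t\in B_j}\delta_t(1+|\xi_t|)^2,
\]
and $N_j=0$ for $j<0$. By the Cauchy--Schwarz inequality, $\sum\Omega_j^2\le\frac32\sum\rho_t^2<\infty$. The $N_j$ are independent and have mean at most $6$. Their summands lie in $[0,3]$, so their variances are at most $18$. For $t\in B_j$ we have $v_{t-1}\le\sum_{l\ge0}e^{1-l}N_{j-l}$. By Doob's inequality, the variables
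\[
\sup_m\Big|\sum_{j\le m}\Omega_j(N_{j-l}-\E N_{j-l})\Big|
\]
are bounded in $L^2$, uniformly in $l$. Hence $\sum_{t<n}\omega_tv_{t-1}\le C_3(X_n+\Xi)$ for all $n$, where $\Xi$ is almost surely finite and depends only on the noise. It follows that
\begin{equation}\label{good}
\sum_{t<n}\omega_t\one_{\{v_{t-1}\le2C_3\}}\ge\tfrac12(X_n-\Xi)\qquad\text{for all }n.
\end{equation}

Next we compute the drift. Let $v'=(1-\delta_t)v_{t-1}$ and $\psi_t(y)=y/(\kappa+\sqrt{v'+\delta_ty^2})$, so that $\gamma_tg_t=\rho_t\psi_t(g_t)$. The function $\psi_t$ is increasing and $\kappa^{-1}$-Lipschitz. Therefore
\begin{align*}
-\E[\psi_t(g_t)|\F_t]&\ge\frac{\sqrt{\delta_t}}{1+\delta_t}\Big(\frac1{\kappa+\sqrt{v'+\delta_t^2}}-\frac1{\kappa+\sqrt{v'+1}}\Big)-\frac{f'(x_t)_+}{\kappa}\\
&\ge c\sqrt{\delta_t}\,\one_{\{v_{t-1}\le2C_3\}}-\frac{f'(x_t)_+}{\kappa}.
\end{align*}
We also have $\sum\E(\gamma_tg_t)^2\le2\kappa^{-2}\sum\rho_t^2$. This bounds, in $L^2$, both $\sup_t|p_t|$ and the supremum of the absolute martingale part of $\sum\gamma_tg_t$. By \eqref{rec} and \eqref{good}, there are positive constants $B,c_2,C_4$ such that, with probability at least $\frac12$,
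\begin{equation}\label{climb}
x_n\ge x_0-B+2c_2X_n-C_4\sum_{t<n}\rho_tf'(x_t)_+\qquad\text{for all }n.
\end{equation}

Define $\zeta(x)=c_2\sqrt{\delta_t}/C_4$ for $c_2X_t\le x<c_2X_{t+1}$. This function is nonincreasing on $[0,\infty)$, and
\[
\int_0^\infty\zeta=\frac{c_2^2}{C_4}\sum_t\rho_t\delta_t=\infty.
\]
Choose the sawtooth with slopes $c_j=\min(1,\zeta(j+1))$. It satisfies $f'\le\zeta$ on $[0,\infty)$, and it has infinitely many cliffs because these slopes are not summable.

Take $x_0=B$ and work on the event \eqref{climb}. If $x_t\ge c_2X_t$ for all $t<n$, then $C_4\sum_{t<n}\rho_tf'(x_t)_+\le c_2X_n$, and so $x_n\ge c_2X_n$. By induction, $x_n\to\infty$. The increments tend to zero almost surely, since $\sum(\gamma_tg_t)^2<\infty$. So with probability at least $\frac12$, $f(x_t)$ has no limit and $\limsup|f'(x_t)|>0$.
\end{proof}

For $\rho_t\asymp t^{-a}$ with $\frac1{1+\alpha}<a\le1$ and $1-\beta'_t\asymp t^{-b}$, the condition reads $a+b>1$. In particular, $\beta_t'\to1$ is not enough. The noise in the counterexample is independent but in general not identically distributed, as (A.3) permits.

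\section{Conclusion and Discussion}
The oscillation that a momentum method tolerates depends on what its stepsize knows. A predictable stepsize may oscillate freely \cite{WT}. For one that sees the current sample, the limit is quadratic in the relative changes, and large upward jumps must be weighted by the size of the noise. For one that sees the future, a weight of order at least $\log t$ is needed, however light the noise is. These conditions are optimal as guarantees over classes of runs; an individual run may converge without them.

Several cases are not covered. Theorem~\ref{T2} needs slightly more than two moments of $H$, whereas Theorem~\ref{T1} needs only two. We have not treated stepsizes that see a limited number of future samples. Our stepsizes are also scalar and act before the momentum average, so the analogue of Theorem~\ref{T4} for coordinate-wise Adam is not established here.

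\end{document}
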